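# Refraction and Chaos without Curvature: Polygonal Step Potentials with Positive Entropy at a Prescribed Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflective Hamiltonian Monte Carlo follows a particle that is reflected or refracted at affine discontinuities of a potential. If the potential is piecewise constant and only reflections occur, the planar dynamics is a polygonal billiard, which has zero entropy. We show that refraction changes this. For every step height $\Delta>0$ and every energy $E\ge 24\Delta$, we construct a polygonal ring, with potential values $0$ and $\Delta$, whose dynamics at energy $E$ has positive metric entropy. The energy surface contains two chaotic ergodic components, each with a Kolmogorov return map. With a third potential value, each component can occupy almost half of the energy surface, and we prove that one half is an upper bound for all planar polygonal step potentials. The ring is tuned to the energy $E$. Under Gaussian momenta, we obtain exponentially large Jacobians with at least inverse-polynomial probability.

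## 1 Introduction

Hamiltonian Monte Carlo explores a distribution by simulating a mechanical system. For densities with jumps, Pakman and Paninski [2] and Afshar and Domke [1] let the particle reflect or refract at the discontinuities, like a ray of light. The latter method is known as reflective Hamiltonian Monte Carlo (RHMC). Its correctness rests on the fact that refraction at an affine boundary has Jacobian determinant one, although it is not a shear.

The determinant says nothing about stretching. In the computation of [1, Lemma 1], a refraction scales a position coordinate by some factor and the corresponding momentum by its inverse. Can these factors accumulate? That is, can flat boundaries produce chaos when no force acts between them?

For reflection alone the answer is no. Billiards in polygons have zero metric entropy [3] and zero topological entropy [4], and this extends to convex polyhedra [5]. The standard ways to obtain chaos use curved walls [6], a force such as gravity [7], or a reflection law that does not preserve volume [8].

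More recently, chaos has been studied in systems with refraction. Chumley et al. [9] compute Lyapunov exponents numerically for step potentials in tables with curved pieces. Barutello et al. [10] prove topological chaos for an interface between a Kepler and a harmonic potential. For flat boundaries, Kohler et al. [11] describe triangular step billiards that appear numerically to be ergodic and mixing, but whose entropy they report to be zero. To our knowledge, no polygonal step potential was known to have positive entropy.

In this paper we construct one. It is a ring of mirrored corridors joined by triangular prisms, tuned to a prescribed energy of at least 24 times the step height. A full cone of rays circulates without ever turning back, and every prism magnifies differences of direction. We prove that the return map is a Kolmogorov automorphism (Theorem 1). One-way motion is unavoidable: for any planar polygonal step potential, an ergodic component with positive Lyapunov exponent is disjoint from its time reversal (Theorem 2). Such a component has measure at most $1/2$, and our examples with three potential values approach this bound.

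Several ingredients are borrowed. Matching the extreme rays of two beams is the edge-ray principle of nonimaging optics [12], and one of our prisms is a tapered coupler [13]. An optical baker's map using lenses appears in [14], and one-way chaotic tracks with curved walls in [15]. Section 5 adapts the Hopf–Sinai method and the monotone quadratic form of [6, 16].

## 2 Hamiltonian Dynamics for Step Potentials

A *step potential* is a function $U$ on $\mathbb R^2$ that is constant on each of finitely many bounded convex polygons with disjoint interiors, and is $+\infty$ elsewhere. Let $H(\mathbf q,\mathbf p)=U(\mathbf q)+\|\mathbf p\|^2/2$. Inside a polygon the particle moves with constant velocity $\mathbf p$.

At a side where the potential rises by the signed amount $\Delta U$, the tangential momentum is kept. If $\|\mathbf p_\perp\|^2>2\Delta U$, the particle passes and its normal momentum is rescaled to length $\sqrt{\|\mathbf p_\perp\|^2-2\Delta U}$. Otherwise the normal momentum is reversed. Thus the particle passes exactly when its tangential momentum is smaller in magnitude than the speed on the far side.

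Write $\Phi_t$ for this flow. Since $\nabla U=0$ inside the polygons, $L$ steps of RHMC with step size $\epsilon$ compute $\Phi_{L\epsilon}$ exactly.

A trajectory, or *ray*, is *regular* if it meets no vertex and never has $\|\mathbf p_\perp\|^2=2\Delta U$ at a side (the *critical angle*). Its *itinerary* lists the sides it meets and whether it passes them. Any finite part of the itinerary of a regular ray is shared by nearby rays.

On the energy surface $M_E=\{H=E\}$, the flow preserves the probability measure $m_E$ that is uniform in position on $\{U<E\}$ and uniform in direction. Its flux through a side is proportional to $dx\,du$, where $x$ is arc length and $u$ is tangential momentum. As for ordinary billiards, almost every ray is regular and defined for all time.

Let $\mathbf e=\mathbf p/\|\mathbf p\|$, and let $\mathbf e^\perp$ be its rotation by $90^\circ$. For a variation within $M_E$, put $\xi=\delta\mathbf q\cdot\mathbf e^\perp$ and $\zeta=\delta\mathbf p\cdot\mathbf e^\perp$.

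**Lemma 1.** *A flight of duration $t$ maps $(\xi,\zeta)$ to $(\xi+t\zeta,\zeta)$. A reflection or refraction at a side with unit normal $\mathbf n$ maps it to $(a\xi,\zeta/a)$, where*
$$a=\frac{\mathbf e_{\rm after}\cdot\mathbf n}{\mathbf e_{\rm before}\cdot\mathbf n}.\tag{1}$$
*The product $\xi\zeta$ equals $\delta x\,\delta u$ at each side, and it is strictly increasing in time if $\zeta\ne0$.*

*Proof.* The flight formula is immediate. Since the energy is fixed, $\delta\mathbf p=\zeta\mathbf e^\perp$. Orienting the side by $\mathbf n^\perp$, we get $\xi=(\mathbf e\cdot\mathbf n)\,\delta x$ and $\delta u=(\mathbf e\cdot\mathbf n)\,\zeta$. Both $\delta x$ and $\delta u$ are unchanged by the event, which gives (1). During flight, $\frac{d}{dt}(\xi\zeta)=\zeta^2$. ∎

Let $D_t(z)$ be the resulting matrix on $(\xi,\zeta)$ along the ray starting at $z$. It has determinant one, and $\|D\Phi_t\|\ge\|D_t\|$. The *Lyapunov exponent* is $\chi(z)=\limsup_{t\to\infty} t^{-1}\log\|D_t(z)\|$. Below, $c$ and $C$ denote positive constants that may depend on the potential and on $E$.

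## 3 A One-Way Ring of Prisms

Fix $\Delta>0$ and $E\ge24\Delta$. We call the region $U=0$ *glass*, the region $U=\Delta$ *air*, and a side adjoining $U=+\infty$ a *mirror*. Rescale so that the speed in air is $1$. Define
$$\kappa=\Delta/E\le 1/24,\qquad \theta=\arcsin\sqrt\kappa .$$
The speed in glass is then $\nu=1/\cos\theta$.

### 3.1 Corridors and Prisms

A *corridor* is a strip of air of width $w$ between parallel mirrors, together with a forward direction and an *aperture* $B<\pi/2$. Its *beam* consists of the rays whose angle $\varphi$ to the forward axis satisfies $|\varphi|<B$. The mirrors preserve the beam. On a *cross-section*, meaning a segment joining the mirrors at right angles, the beam is the rectangle
$$X=\{(x,u):0<x<w,\ |u|<\sin B\},\qquad u=\sin\varphi .$$

Suppose that a horizontal corridor ends on the segment from $(0,0)$ to $(0,w)$. A *prism* is the glass triangle with this entrance face and third vertex $(w\cot\alpha,0)$. Its horizontal leg is a mirror.

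The next corridor starts on the hypotenuse. Its walls leave the two ends of the hypotenuse in the direction $\beta-\alpha$, so they make an angle $\beta$ with it. This corridor has width $w_1=w\sin\beta/\sin\alpha$, and we call its aperture $B_1$. The axis turns by $\beta-\alpha$, or by $\alpha-\beta$ if the prism is placed upside down.

The incoming beam enters the glass with directions $\psi\in(-A,A)$, where $\nu\sin A=\sin B$. We impose the matching conditions
$$\nu\cos(\alpha\pm A)=\cos(\beta\pm B_1).\tag{2}$$
Equivalently, $\nu\cos A\cos\alpha=\cos\beta\cos B_1$ and $\sin B\sin\alpha=\sin\beta\sin B_1$. The second equation says that
$$w_1\sin B_1=w\sin B.\tag{3}$$

Write $s=\sin^2B$ and $s_1=\sin^2B_1$. We use two kinds of prism.

- The **wedge** has $(s,s_1)=(4\kappa,2\kappa)$, $\alpha=\theta$ and $\beta=B_1$.
- The two **widening prisms** have $(s,s_1)=(2\kappa,s_*)$ and $(s_*,4\kappa)$, where $s_*$ is close to $3\kappa$. Their acute angles $\alpha,\beta$ are defined by
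$$\sin^2\beta=\rho s,\qquad \sin^2\alpha=\rho s_1,\qquad \rho=\frac{\nu^2-1+s_1-s}{\nu^2s_1-s}.\tag{4}$$

**Lemma 2.** *If $s_*$ is close enough to $3\kappa$, each of the three prisms satisfies (2) and*
$$\beta+B+B_1<\pi/2.\tag{5}$$
*Up to null sets, it maps its incoming beam bijectively onto its outgoing beam.*

*Proof.* For the wedge, $\nu\sin2\theta=2\sin\theta=\sin B$, so $A=2\theta$. Then (2) reads $\nu\cos\theta=1$ and $\nu\cos3\theta=1-4\kappa=\cos2B_1$, both of which hold. The three angles in (5) are each below $30^\circ$.

For a widening prism, the squared equations are $(\nu^2-s)(1-\rho s_1)=(1-\rho s)(1-s_1)$ and $s\cdot\rho s_1=\rho s\cdot s_1$. They hold by (4). At $s_*=3\kappa$ we have $s_1=s+\kappa\le 3s/2$ and
$$\rho=\frac{2-\kappa}{1+s}\in(3/2,\,2).$$
Hence
$$A<B<B_1<\beta<\alpha,\qquad \sin^2\beta<1/4,\qquad \sin^2\alpha<1/3.\tag{6}$$
These strict inequalities persist for nearby $s_*$, and they imply (5).

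Now follow a ray. If it reaches the hypotenuse with direction $\psi_e$, its tangential momentum there is $v=\nu\cos(\psi_e+\alpha)$.

In a widening prism, the ray meets the mirror at most once before the hypotenuse, so $\psi_e=\pm\psi$. By (2) and (6),
$$\cos(\beta+B_1)<v<\cos(\beta-B_1)<1.$$
The ray therefore passes, and leaves within an angle $B_1$ of the new axis.

In the wedge, a ray with $0<\psi<2\theta$ goes straight to the hypotenuse. There $\cos2B_1<v<1$, so it enters the outgoing beam. A ray with $-2\theta<\psi<0$ has two possibilities.

- It meets the mirror first, and its direction becomes $-\psi$.
- It meets the hypotenuse first, which requires $\psi>-\theta$. Then $v>1$, so it is reflected to the direction $-2\theta-\psi$. The mirror turns this into $\psi+2\theta$.

In both cases the new direction lies in $(0,2\theta)$, and the ray enters the outgoing beam.

The passage is injective and preserves $dx\,du$. By (3) the two beams have equal area, so the passage is onto up to a null set. ∎

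### 3.2 Closing the Ring

**Lemma 3.** *Finitely many corridors and prisms as in Lemma 2 can be joined into an embedded polygonal annulus. An arbitrarily large fraction of its area can be made to lie in rectangular stretches of corridor.*

*Proof.* Call a wedge followed by the two widening prisms a *unit*. A unit restores the aperture and, by (3), the width. Let $\tau_0,\tau_1(s_*),\tau_2(s_*)$ be the magnitudes of its turns. Since $\tau_0<\arcsin\sqrt{1/12}$ and (6) holds, they are less than $17^\circ$, $36^\circ$ and $36^\circ$. Their signs can be chosen freely.

For $s<s_1<1$, formula (4) gives $0<\rho s<\rho s_1<1$, and both products tend to $1$ as $s_1\downarrow s$. So $\tau_1$ is positive and analytic on $(2\kappa,4\kappa)$, and tends to zero at $2\kappa$. It is therefore nonconstant. Hence, for one choice of sign, the total turn $\Theta=\tau_0+\tau_1\pm\tau_2$ is nonconstant near $3\kappa$. We can thus find $s_*$ arbitrarily close to $3\kappa$, and a large integer $k$, with
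$$|\Theta(s_*)-\Theta(3\kappa)|=2\pi/k .$$

Form a period from a unit with parameter $s_*$, followed by the mirror image of a unit with parameter $3\kappa$. Draw its centre line, which bends at the midpoints of the hypotenuses. Give the first edge length $\ell$ and the other five length $1$. Consecutive periods differ by a rotation through $\pm2\pi/k$, so $k$ periods close up.

As $\ell\to\infty$, the rescaled curve tends to a regular $k$-gon. From one long edge through the next, every heading is within less than $90^\circ$ of the first, so this part of the curve is a graph. The closed curve is therefore simple for large $\ell$.

Now thicken it, with small widths in the ratios prescribed by (3). Each corridor together with its final prism is a trapezoid. Adjacent trapezoids lie on opposite sides of their common hypotenuse, and the others are disjoint when the widths are small. The long corridors contain all but a fraction $O(1/\ell)$ of the area. ∎

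We also allow a rectangular stretch of corridor to be replaced by a *slab* of a third medium, with speed $\nu_0\in(\sin B,1)$. Its faces preserve $u$, so the whole beam passes through. Inside it the aperture is $\arcsin(\sin B/\nu_0)$. All arguments below apply with or without slabs. Cross-sections are always taken in air, and they include the entrance faces of prisms.

## 4 The Return Map

Fix a cross-section with beam $X$, and put $I=[-\sin B,\sin B]$. We count the cross-section as a side and its endpoints as vertices. Let $F:X\to X$ be the map given by one lap, and let $\mu$ denote area.

By Lemma 2, $F$ is invertible up to null sets and preserves $\mu$. In each piece of the ring the forward velocity is bounded below. A lap therefore has bounded duration and one of finitely many itineraries. Let $X_j\subset X$ be the open set of rays that are regular for one lap and have itinerary $j$.

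**Lemma 4.** *There is $\Lambda>1$ such that passage through any prism multiplies $|\zeta|$ by at least $\Lambda$. On $X_j$, the point $(x_1,u_1)=F(x,u)$ satisfies*
$$u=f_j(u_1),\qquad x_1=f_j'(u_1)\,x+g_j(u_1).\tag{7}$$
*Here $f_j:I\to I$ and $g_j:I\to\mathbb R$ are analytic on the closed interval, and $f_j'\neq0$ in its interior. There is $\lambda<1$ such that every composition $G$ of $m$ of the maps $f_j$ satisfies*
$$|G'|+|G''|\le C\lambda^m.\tag{8}$$

*Proof.* Put $\Gamma(y)=\sqrt{(\nu^2-y^2)/(1-y^2)}$, which increases with $|y|$. By (1), entering a prism multiplies $|\zeta|$ by $\nu/\Gamma(u)$, and leaving it multiplies $|\zeta|$ by $\Gamma(v)/\nu$. Reflections do not change $|\zeta|$. By (5),
$$v\ge\cos(\beta+B_1)>\sin B\ge|u|,\tag{9}$$
so $\Gamma(v)/\Gamma(u)\ge\Lambda$ for some $\Lambda>1$.

Consider the passage between cross-sections on either side of one prism. For a fixed itinerary, the incoming direction is recovered from the outgoing one by
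$$v=\cos(\beta\pm\arcsin u_1),\qquad \psi_e=\arccos(v/\nu)-\alpha,\qquad u=\nu\sin\psi,$$
where $\psi$ is $\psi_e$, $-\psi_e$ or, in the wedge, $\psi_e-2\theta$. Since $v/\nu<1$, these formulas are analytic on the whole closed outgoing interval. They map it into the closed incoming interval, with nonzero derivative in the interior. They also satisfy (9) throughout. As $\zeta=\delta\varphi$ in air, they contract the variable $\varphi=\arcsin u$ by a factor of at least $\Lambda$.

Parallel rays with the same itinerary stay parallel, so $x_1$ is affine in $x$. Its slope is $du/du_1$, because the determinant is one. Its intercept is obtained by reflecting lines and intersecting them with the lines of the transmitting faces. These intersections are transversal on the closed interval, since the hypotenuse is approached from the glass. So the intercept is analytic.

Corridors and slabs give maps of the same form with $u=\pm u_1$. The form (7) is preserved under composition. This proves (7) and the bound on $G'$. Finally, the chain rule gives $|G''|\le C\sum_{i\le m}\lambda^{m-i}\lambda^{2i}\le C\lambda^m$. ∎

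We also need two facts about singular rays. We call the lines $u=\text{const}$ *horizontal*.

**(S1)** *Apart from countably many horizontal lines, the rays of $X$ that are singular in the future lie on countably many compact analytic arcs $x=\gamma(u)$ with $\gamma'<0$. The same holds for the past, with $\gamma'>0$.*

Indeed, along a given itinerary the direction is an injective function of $u$, so critical angles occur for only countably many $u$. Passing through a given vertex after a given itinerary is a nondegenerate affine equation in $x$, and so defines a graph $x=\gamma(u)$. Along this family of rays, $\xi=0$ at the vertex. By Lemma 1, $\delta x\,\delta u$ is negative earlier and positive later.

**(S2)** *The set $\mathcal S=\overline X\setminus\bigcup_jF(X_j)$ consists of $\partial X$ and of rays that are singular in the preceding lap. Its $\delta$-neighbourhood in $X$ has area at most $C\delta$.*

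Indeed, suppose that the past of $z\in X$ is regular for the length of a lap. Since $\bigcup_j F(X_j)$ is dense, $z$ shares its past itinerary with a nearby point of some $F(X_j)$. As $f_j$ maps the interior of $I$ into itself, $z$ lies in $F(X_j)$ too. The area bound holds because $\mathcal S$ is a bounded semialgebraic null set, and hence a finite union of points and arcs of finite length.

## 5 The Kolmogorov Property

The partition $\{X_j\}$ assigns to almost every point a *future* and a *past* sequence of symbols. By (8), points with the same future have the same $u$. By (7) and (8), they coincide if they also have the same past. Thus the partition is generating.

We use the theorem of Rokhlin and Sinai [17]. For an invertible measure-preserving map with a finite generating partition, the Pinsker $\sigma$-algebra (the largest factor of zero entropy) equals both the past and the future tail $\sigma$-algebra, modulo null sets. The map is a *Kolmogorov automorphism* exactly when this $\sigma$-algebra is trivial. On a non-atomic space it is then mixing and has positive entropy.

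### 5.1 Rays with a Common Future

**Lemma 5.** *For almost every $u$, the horizontal line at height $u$ contains only finitely many rays that are singular in the future. The future is constant on each interval between them.*

*Proof.* Discard the countably many heights at which a critical angle occurs. Let $N_k(u)$ count the rays at height $u$ that first meet a vertex during lap $k+1$.

Any horizontal line contains at most $C$ rays that meet a vertex within one lap, namely at most one for each itinerary and vertex. On each itinerary of $k$ laps, change variables by $u=G(u_k)$. Different itineraries have disjoint images under $F^k$, so (8) gives
$$\int N_k(u)\,du\le C\lambda^k .$$
Hence $\sum_kN_k(u)<\infty$ almost everywhere. Between these finitely many rays, each symbol is locally constant, and so constant. ∎

### 5.2 Rays with a Common Past

Define
$$r(z)=\inf_{i\ge0}\lambda^{-i/2}\operatorname{dist}(F^{-i}z,\mathcal S),$$
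with $r(z)=0$ if the past is singular. By (S2) and the invariance of $\mu$, we have $\mu\{r\le\delta\}\le C\delta$. In particular, $r>0$ almost everywhere.

**Lemma 6.** *There is a constant $C_0$ such that, for all $\delta\ne0$ and $k\ge1$, the set $\{r>C_0|\delta|\}$ carries an injective map*
$$\Psi_{\delta,k}(x,u)=(\tilde x,\,u+\delta),\qquad 0\le(\tilde x-x)/\delta\le C_0,$$
*which preserves the last $k$ symbols and changes area by a factor between $1/C_0$ and $C_0$. If an indicator function $h$ is measurable with respect to the past, then*
$$\mu\{r>C_0|\delta|,\ h\circ\Psi_{\delta,k}\ne h\}\to0\quad\text{as }k\to\infty.\tag{10}$$

*Proof.* For $z=(x,u)$, write $z_{-i}=F^{-i}z=(x_{-i},G_i(u))$, where $G_i$ is the composition of the maps $f_j$ along the last $i$ symbols.

Take the vertical line through $z_{-k}$ and push it forward by the formulas (7) belonging to the past of $z$. After $m$ steps we obtain the graph of a function on $I$ of the form
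$$x_{-k}\,\widehat G_m'+\sum_{l<m}\widehat G_l'\cdot(g_{j_l}\circ \widehat G_l),$$
where $\widehat G_l$ is a composition of $l$ of the maps $f_j$. By (8), all these graphs have uniformly bounded slope $dx/du$.

For $y$ between $0$ and $\delta$, let $z_{-i}(y)$ be the point at height $G_i(u+y)$ on the graph through $z_{-i}$. If $C_0$ is large, then
$$|z_{-i}(y)-z_{-i}|\le C\lambda^i|\delta|\le\tfrac12\operatorname{dist}(z_{-i},\mathcal S).\tag{11}$$
So $z_{-i}(y)$ lies in the same set $F(X_j)$ as $z_{-i}$, and these points form a true orbit segment. Set $\Psi_{\delta,k}(z)=z_0(\delta)$.

The curve $y\mapsto z_{-k}(y)$ has $\delta x\,\delta u=0$. By Lemma 1, its image under $F^k$ has $\delta x\,\delta u\ge0$. Together with the slope bound, this gives the inequalities for $\tilde x$.

For fixed last $k$ symbols, $\Psi_{\delta,k}$ translates $u$ and is affine in $x$, with slope $G_k'(u+\delta)/G_k'(u)$. Since it preserves these symbols, it is injective. Analyticity gives $|f_j''/f_j'|\le C/\operatorname{dist}(\cdot,\partial I)$. Using (11) and $\partial X\subset\mathcal S$, we obtain
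$$\left|\log\frac{G_k'(u+\delta)}{G_k'(u)}\right|\le\sum_{i\ge0}\frac{C\lambda^i|\delta|}{\lambda^{i/2}r(z)}\le C .$$
This is the area bound.

Finally, choose indicators $h_k$ that depend only on the last $k$ symbols and satisfy $\mu\{h\ne h_k\}\to0$. Since $h_k\circ\Psi_{\delta,k}=h_k$, the measure in (10) is at most $(1+C_0)\,\mu\{h\ne h_k\}$. ∎

**Lemma 7.** *Let an indicator function $h$ be measurable, modulo null sets, with respect to both the past and the future. Then $h$ is almost everywhere a function of $u$ alone, and this function is almost everywhere constant on some open interval.*

*Proof.* Take a version of $h$ that is a function of the future. By Lemma 5 and (S1), for almost every $u$ it is a step function of $x$, whose jumps lie on countably many decreasing arcs. Fix one such arc $x=\gamma(u)$, $u\in I_\gamma$. Let $h_-(u)$ and $h_+(u)$ be the values of $h$ immediately to its left and right. For the first claim, it suffices to show that $h_-=h_+$ almost everywhere.

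For $\delta>0$, put
$$Q_\delta=\{(x,u):\ u,\,u+\delta\in I_\gamma,\ \ \gamma(u+\delta)<x<\gamma(u)\}.$$
Its horizontal sections have lengths between $c\delta$ and $C\delta$. We claim that
$$\mu\big(Q_\delta\cap\{r\le C_0\delta\}\big)=o(\delta).\tag{12}$$

Fix $N$. By (S2) and invariance, the terms $i>N$ in the definition of $r$ contribute at most $C\lambda^{N/2}\delta$ to this measure. For the terms $i\le N$, note that a decreasing arc meets each increasing arc and each horizontal line at most once. By (S1), all but countably many points of $\gamma$ therefore have a regular past. Near such a point, $\min_{i\le N}\operatorname{dist}(F^{-i}z,\mathcal S)$ is bounded away from zero. Dominated convergence in $u$ now shows that these terms contribute $o(\delta)$. Letting $N\to\infty$ proves (12).

For each $\delta$, choose $k$ so that the measure in (10) is below $\delta^2$. Then $h(\Psi_{\delta,k}z)=h(z)$ for all $z\in Q_\delta$ outside a set of area $o(\delta)$.

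Such a point $z=(x,u)$ lies to the left of $\gamma$. Its image lies to the right, because $\tilde x\ge x>\gamma(u+\delta)$. Both lie within $C\delta$ of $\gamma$. By Lemma 5, the set of heights at which another jump lies this close to $\gamma$ has measure $o(1)$. Therefore
$$h_-(u)=h_+(u+\delta)$$
outside a set of $u$ of measure $o(1)$. Translation is continuous in $L^1$, so $h_-=h_+$ almost everywhere. Thus $h=h(u)$.

Now (10) says that, for each $\delta$, we have $h(u+\delta)=h(u)$ for almost every $z=(x,u)$ with $r(z)>C_0|\delta|$. By Fubini's theorem, there is a point $z$ with $r(z)>0$ for which this holds for almost every $|\delta|<r(z)/C_0$. ∎

### 5.3 Chaotic Dynamics in the Ring

**Theorem 1.** *Let $\Delta>0$ and $E\ge24\Delta$. There is a step potential on a polygonal annulus, equal to $0$ on finitely many right triangles and to $\Delta$ on the rest, with the following properties. The surface $M_E$ contains disjoint invariant sets $M^+$ and $M^-$ of positive measure, exchanged by $\mathbf p\mapsto-\mathbf p$, such that:*

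1. *$\|D_t(z)\|\ge ce^{ct}$ for almost every $z\in M^\pm$ and all $t\ge0$.*
2. *On each of $M^\pm$, the return map to a cross-section is a Kolmogorov automorphism. In particular, the flow on each is ergodic and has positive entropy.*

*If a third finite potential value is allowed, then for every $\eta>0$ one can also arrange that $m_E(M^\pm)>\frac12-\eta$.*

*Proof.* Take the ring of Lemma 3. Let $M^+$ consist of the states on regular rays of the beam, and let $M^-$ be its reversal. Rays of $M^+$ cross the cross-sections only forwards, so the two sets are disjoint.

Each prism multiplies $|\zeta|$ by at least $\Lambda$, and the time between prisms is bounded. On entering a prism or a slab, $\delta u$ is preserved, so the value of $|\zeta|$ inside is at least $\cos30^\circ$ times its value at entry. Leaving a slab restores that value. This proves (1) on $M^+$. Time reversal replaces $D_t$ by its inverse, up to changes of sign of the coordinates. A $2\times2$ matrix of determinant one has the same norm as its inverse, so (1) also holds on $M^-$.

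For (2), let $Z$ belong to the Pinsker $\sigma$-algebra of $F$, and carry $Z$ forward along the flow. The return maps of all cross-sections are isomorphic through the flow, so every image of $Z$ on a cross-section is again a Pinsker set. By Lemma 7, the indicator of every such image depends only on $u$.

These indicators are even functions. Indeed, between two sufficiently close cross-sections of a corridor, each of the transitions $u\mapsto u$ and $u\mapsto-u$ occurs on an interval of $x$ for every $u\neq0$.

Consider now the rays that cross a prism without being reflected inside it. In a widening prism, every incoming direction occurs among them, for an interval of $x$ near the top of the entrance face. In the wedge, every direction $\psi\in(0,A)$ occurs. Let $f$ be the corresponding map from outgoing to incoming $u$, given by $\psi=\psi_e$. By evenness, the indicators on the two sides of the prism satisfy
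$$h_{\rm out}=h_{\rm in}\circ f=h_{\rm in}\circ(-f)\quad\text{almost everywhere.}$$
For both kinds of prism, the images of $f$ and $-f$ together cover the incoming interval.

Composing these relations over $m$ laps gives $\mathbf 1_{F^mZ}=\mathbf 1_Z\circ G$ for a finite family of maps $G:I\to I$. Their images cover $I$ and have diameter at most $C\lambda^m$. By Lemma 7, $\mathbf 1_Z$ is constant on an open interval. For large $m$, that interval contains one of the images $G(I)$. Then $\mathbf 1_{F^mZ}$ is constant, so $Z$ is null or conull.

Hence $F$ and $F^{-1}$ are Kolmogorov automorphisms. The flow on $M^\pm$ is a suspension with bounded return time. It is therefore ergodic, and by Abramov's formula its entropy is the entropy of $F$ divided by the mean return time.

For the last statement, fill the rectangular stretches of the long corridors with slabs. Over a slab, $M^+$ contains a fraction $\pi^{-1}\arcsin(\sin B/\nu_0)$ of all directions. This tends to $1/2$ as $\nu_0\downarrow\sin B$. By Lemma 3, the slabs can cover an arbitrarily large fraction of the area. ∎

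## 6 Sharpness and Gaussian Momenta

We first show that the one-way motion, the oblique sides and the constant $1/2$ are all necessary.

**Theorem 2.** *Let $U$ be any planar step potential and let $E>\min U$. Up to null sets, $\{\chi>0\}\subset M_E$ is the union of two disjoint invariant sets exchanged by $\mathbf p\mapsto-\mathbf p$. Consequently, an ergodic component with positive exponent has measure at most $1/2$, and ergodicity on $M_E$ forces $\chi=0$ almost everywhere. If all sides are parallel to the coordinate axes, then also $\chi=0$ almost everywhere.*

*Proof.* Let $W_t$ be the product of the factors $|a|$ from (1) up to time $t$. Lemma 1 gives
$$D_t=\pm\begin{pmatrix}W_t&W_t\int_0^tW_y^{-2}\,dy\\[2pt]0&W_t^{-1}\end{pmatrix}.\tag{13}$$
The function $\log|a|$ has only logarithmic singularities in $u$, so it is integrable with respect to $dx\,du$. Apply Birkhoff's theorem to it and to the flight time. The limit $\sigma=\lim t^{-1}\log W_t$ exists almost everywhere, is invariant, and equals the corresponding average over the past. By (13), $\chi=|\sigma|$.

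Reversing a ray inverts every factor $a$. Hence $\sigma(\mathbf q,-\mathbf p)=-\sigma(\mathbf q,\mathbf p)$ almost everywhere, and the required sets are $\{\sigma>0\}$ and $\{\sigma<0\}$.

At a side parallel to an axis, $|p_1p_2|/\|\mathbf p\|=|u|\,|\mathbf e\cdot\mathbf n|$. If all sides are of this kind, then $W_t$ is the ratio of the values of $|p_1p_2|/\|\mathbf p\|$ at times $t$ and $0$. Poincaré recurrence gives $\sigma=0$. ∎

RHMC draws a Gaussian momentum, so the single energy $E$ has probability zero. Nearby energies nevertheless inherit the expansion for a long time. For comparison, if only reflections occur, unfolding gives $\|D\Phi_T\|\le1+T$ on every regular ray.

**Corollary 1.** *Take a potential constructed in Theorem 1, and draw $(\mathbf q,\mathbf p)$ from the density proportional to $e^{-H}$. For all large $T=L\epsilon$, the RHMC trajectory satisfies*
$$\Pr\big(\|D\Phi_T(\mathbf q,\mathbf p)\|\ge e^{cT}\big)\ge T^{-C}.$$

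*Proof.* Keep the rectangle $X$ and the units fixed, and let $t_0$ be a strict upper bound for the duration of a lap at energy $E$. For $z\in X_j$, call an energy *good* if the ray with data $z$ and that energy does all of the following:

- it follows itinerary $j$ and returns to $X$ within time $t_0$;
- it multiplies $|\zeta|$ by at least $\sqrt\Lambda$ over the lap;
- it never reduces $|\zeta|$ below half of its initial value during the lap.

Let $\omega(z)\le1$ be the largest radius, capped at $1$, of an open interval of good energies around $E$. By continuity $\omega>0$, and $\omega$ is semialgebraic. The Łojasiewicz inequality [18] bounds it below by a multiple of a power of the distance to a semialgebraic curve. Hence $\mu\{\omega\le y\}\le Cy^{c_1}$ for some $c_1>0$.

At any energy within $y$ of $E$, the return map is injective and preserves area. The rays that visit $\{\omega\le y\}$ during their first $k$ laps therefore have area at most $Cky^{c_1}$. Choose $k$ of order $T$, large enough for $k$ laps to last longer than $T$, and take $y=cT^{-1/c_1}$. Then at least half of $X$ makes only good laps up to time $T$, and on these rays $|\zeta|$ grows exponentially.

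Consider the states that reach this half of $X$ within a fixed short time. In flow-box coordinates the stationary measure is proportional to $e^{-H}\,dx\,du\,dt\,dH$. These states therefore have probability at least $cy$. ∎

## 7 Conclusion

Refraction at flat boundaries can produce positive entropy with no curvature and no force between the boundaries. A prism stretches differences of direction more at an oblique face than it compresses them at a perpendicular one, and a wedge folds the stretched beam back onto itself. In the plane, sustained stretching requires an invariant set of rays that is disjoint from its own reversal. The ring provides one, for arbitrarily small ratios $\Delta/E$.

The matching conditions (2) tie the ring to one energy. We do not know whether a polyhedral step potential, in any dimension, can have positive entropy on a set of energies of positive measure.
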